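# Sharp mistake bounds for discriminative feature feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Dey, Roberts and Sabato showed that a concept made of $m$ clusters can be learned with at most $m^2$ mistakes if a teacher explains each mistake with a discriminative feature. We determine the optimal bound exactly: it is the number of pairs of clusters with different labels. In the worst case this is $\binom m2$, and with two labels it is $\lfloor m^2/4\rfloor$. An efficient deterministic algorithm attains this value, and no randomized algorithm improves on it.

We then allow $k$ exceptional examples, on which the teacher behaves arbitrarily. The best previous bound was $m(m-1)+mk$, and Sabato asked whether a constant number of mistakes per exception is possible. We give a randomized, computationally inefficient algorithm with $(1+\varepsilon)k+O(\varepsilon^{-2}m^2\log m)$ expected mistakes, provided that an example's status as an exception is settled before the learner responds to it. Every learner can be forced to make $k+\binom m2$ mistakes.

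## 1 Introduction

A person who corrects a mistake can usually say what was overlooked. Suppose that a program identifies an insect as a butterfly, and supports its answer with a butterfly it saw earlier. An entomologist replies that the insect is a moth, and points to its feathery antennae. The remark takes a moment, yet it singles out one useful feature from an unlimited supply.

Dasgupta, Dey, Roberts and Sabato [5] formalized such exchanges as *discriminative feature feedback*. In their model the instances fall into $m$ hidden clusters, and any two clusters with different labels can be told apart by one feature. Their main theorem gives a learner that makes at most $m^2$ mistakes, however many features there are. They close by asking how far this bound deteriorates when the teacher is unreliable.

This paper strengthens their theorem in two ways. We replace $m^2$ by the exact optimum, and we show that a nearly quadratic bound survives an unreliable teacher, at a price of about one mistake per faulty example.

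### 1.1 Perfect versus imperfect teachers

With a perfect teacher, each mistake reveals a feature separating two clusters. The learner does not know which two, so it may pay for the same pair twice. We prevent this by consulting rules in a fixed order.

An imperfect teacher is harder to handle. One bad example can found a spurious rule or spoil a good one, and earlier algorithms may spend $m$ mistakes recovering. Nor can one simply run many learners in parallel, each discarding different examples. The feature returned depends on the earlier example that was offered for comparison, and only one can be offered per round. Our solution is to draw this example at random from a pool shared by all hypotheses.

### 1.2 Contributions

Let $D\le\binom m2$ be the number of unordered pairs of clusters with different labels, and let $k$ be the number of exceptions.

| | Earlier upper bound | Upper bound here | Lower bound here |
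|---|---|---|---|
| No exceptions | $m^2$ [5], $m(m-1)$ [10] | $D$ | $D$ |
| $k$ exceptions | $m(m-1)+mk$ [10] | $(1+\varepsilon)k+O(\varepsilon^{-2}m^2\log m)$ | $D+k$ |

The first row (Theorems 1 and 4) settles the noiseless problem for every assignment of labels to clusters. Only its order, $\Theta(m^2)$, was known [5, 6].

The second row (Theorem 5) removes the factor $m$ from the cost of an exception. In terms of $m$ and $k$, it is optimal up to a factor $O(\log m)$ for all $k$. It is optimal up to a constant factor when $k\ge m^2\log m$, and up to a factor $1+o(1)$ when $k\gg m^2\log m$. For two labels we also obtain $k+\tilde O(m\sqrt k+m^2)$, and a term of order $\sqrt k$ is necessary.

Our bounds with exceptions have two limitations that the bound of [10] does not. The algorithm is inefficient, and the guarantee holds in expectation under the timing assumption of Section 2.3.

### 1.3 Other related work

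Dasgupta and Sabato [6] introduced exceptions, and proved an upper bound of $O(m^2k+mk^2)$ for $k\ge1$. They also proved a noiseless lower bound of $\Omega(m^2)$. Our lower bound devotes instances to each pair of clusters, an idea that we recall from their construction.

The closest work is that of Sabato [10]. Besides the bound $m(m-1)+mk$, she gives a randomized algorithm with $2m(m-1)+6k$ expected mistakes when all clusters have distinct labels. She leaves open whether constant cost per exception is possible in general. We borrow her device of letting an example found a rule only with small probability. She also shows that on i.i.d. streams an inefficient learner can approach the exception rate. Theorem 5 gives this without any distributional assumption.

Bar Oz, Lechner and Sabato [2] study arbitrary classes of teachers. For some classes they show that each exception can cost as much as learning from scratch. Their adversary designates exceptions after seeing the learner's responses.

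We also use several standard tools:

- multiplicative weights [9];
- a growing family of experts that guess which rounds matter [1, 3];
- advice that depends on the learner's tentative action [4];
- a round-by-round minimax argument of the kind used for calibration [7];
- occasional random exploration [8].

## 2 The feedback model

In the insect example, feathery antennae need not distinguish all moths from all butterflies. It is enough that they distinguish one group of moths from one group of butterflies. The model of [5] makes these groups explicit.

### 2.1 Clusters and features

There is an instance space $\mathcal X$, a finite label set $\mathcal Y$, and a possibly infinite set $\Phi$ of Boolean features, closed under negation. The target $c^*:\mathcal X\to\mathcal Y$ has a *representation* $\mathcal X=G_1\cup\dots\cup G_m$, with $m\ge2$, such that:

- $c^*$ takes a single value $\ell(G_i)$ on each cluster $G_i$;
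- if $\ell(G_i)\ne\ell(G_j)$, some feature is true throughout $G_i$ and false throughout $G_j$.

Clusters may overlap, and $G(x)$ is a fixed choice of a cluster containing $x$. The representation is chosen before learning begins and is hidden from the learner. If $m_y$ clusters have label $y$, then
$$D=\frac12\Big(m^2-\sum_y m_y^2\Big).$$

### 2.2 The learning protocol

In round $0$ the learner receives a labeled example $(x_0,y_0)$. Each round $t\ge1$ goes as follows.

1. The environment chooses an instance $x_t$ and a label $y_t$, and shows $x_t$.
2. The learner names an earlier round $s_t$, the *witness*. It predicts $y_{s_t}$ and offers $x_{s_t}$ as the similar example.
3. If the prediction is wrong, the teacher reveals $y_t$ and a feature $\phi_t$.

Either way, the learner knows $y_t$ at the end of the round.

Every round, including round $0$, is either *clean* or an *exception*, and the learner is not told which. In a clean round, $y_t=c^*(x_t)$. If there is a mistake and rounds $t$ and $s_t$ are both clean, then $\phi_t$ is true throughout $G(x_t)$ and false throughout $G(x_{s_t})$. Nothing else is required. In particular, the teacher may give different features for the same pair of clusters at different times.

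We write $k$ for the number of exception rounds, or for its expectation if that number is random. The setting of [5] is $k=0$.

### 2.3 What may the environment know?

The environment may know the algorithm and everything that happened in earlier rounds, including the learner's past coin flips. We assume only that **it fixes $x_t$, $y_t$ and the status of round $t$ before the learner flips its coins for that round.**

This holds if the exceptions are a fixed set of troublesome instances, as in [6]. It also holds if they are marked in the stream in advance, occur at random, or are chosen adaptively from the past. It excludes a teacher who first looks at the witness and then decides whether to make the round an exception.

## 3 An optimal algorithm for a perfect teacher

### 3.1 The algorithm

As in [5], the learner keeps a list of examples $x$, each with a conjunction $C[x]$. There are two differences. It always uses the *oldest* matching entry, and the newest entry serves as the default rule.

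> **Initialization.** The list contains only $x_0$, with $C[x_0]$ empty (always true).
>
> **Round $t$.**
> - Let $\hat x$ be the first entry such that $x_t$ satisfies $C[\hat x]$. Predict its label and offer $\hat x$.
> - On a mistake with feature $\phi_t$:
>   - Set $C[\hat x]:=C[\hat x]\wedge\neg\phi_t$.
>   - If $\hat x$ is the last entry, append $x_t$ with label $y_t$ and with $C[x_t]$ empty.

*Figure 1: Learning from a perfect teacher.*

The last conjunction is always empty, so $\hat x$ exists. The algorithm does not need to know $m$. It stores one literal per mistake, and evaluates each at most once per round.

### 3.2 Mistake bounds

**Theorem 1.** *If there are no exceptions, the algorithm of Figure 1 makes at most $D$ mistakes. In particular it makes at most $\binom m2$ mistakes, and at most $\lfloor m^2/4\rfloor$ if there are two labels.*

The proof uses an invariant from [5]:

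**(I-1)** For each entry $x$, all of $G(x)$ satisfies $C[x]$.

This holds because each literal of $C[x]$ negates a feature that is false throughout $G(x)$.

**Lemma 2.** *Different entries belong to different clusters.*

PROOF: When $x_t$ is appended, it has violated the conjunction of every entry but the last. By (I-1), it shares a cluster with none of these. Its label differs from that of the last entry. □

Define the *rank* of a cluster as the position of its entry in the list, or $\infty$ if it never gets one. Entries never move, so this is well defined.

**Lemma 3.** *If a mistake is made on $x_t$ using $\hat x$, then $G(\hat x)$ has smaller rank than $G(x_t)$.*

PROOF: The two clusters are distinct, and $G(\hat x)$ has finite rank. If $G(x_t)$ had smaller rank, its entry would already precede $\hat x$ in the list. By (I-1), $x_t$ would match that entry, so $\hat x$ would not have been used. □

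**Proof of Theorem 1:** Charge each mistake to the unordered pair $\{G(\hat x),G(x_t)\}$, whose labels differ. Consider a pair $\{G,G'\}$ that is charged, where $G$ has the smaller rank. By Lemmas 2 and 3, every mistake charged to it uses the unique entry $\hat x$ of $G$, on an instance from $G'$. After the first such mistake, $C[\hat x]$ is false throughout $G'$, so there is no second one. □

No learner has a better guarantee. The next theorem, proved in Appendix A, also covers exceptions.

**Theorem 4.** *Fix labels $\ell_1,\dots,\ell_m$, not all equal, an integer $k\ge0$, and $\delta>0$. There are finite $\mathcal X$ and $\Phi$ with the following property. For every learner, possibly randomized, there is a representation with $\ell(G_i)=\ell_i$ and a fixed stream with $k$ exceptions on which the learner makes at least $D+k$ mistakes with probability at least $1-\delta$. This holds even if the teacher uses one fixed feature for each pair of clusters.*

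## 4 An algorithm that tolerates exceptions

### 4.1 The algorithm

The algorithm takes $m$ and $\varepsilon\in(0,1]$ as input, but not $k$. Write $H_n=\sum_{i=1}^n1/i$, with $H_0=0$, and set
$$\eta=\varepsilon/50,\qquad \lambda=7\eta,\qquad p=\frac{\eta^2}{2mH_m}.$$

**The pool.** The learner keeps a set $Q$ of past rounds from which to draw witnesses. Let $Q^c$ denote its members with label $c$.

**The experts.** Each round that enters the pool creates a *rule item*, and each mistake creates a *literal item*. An *expert* is any set $S$ of existing items.

An expert defines a decision list, with one entry for each round $r$ whose rule item is in $S$, oldest first. This entry has label $y_r$. Its conjunction consists of the literals $\neg\phi_t$ such that $s_t=r$ and the literal item of round $t$ is in $S$.

Experts have weights. Initially there is only the empty expert, with weight $1$. When an item is created, each expert of weight $w$ splits in two. The copy containing the item gets weight $\eta^2w$, and the other gets $(1-\eta^2)w$.

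**Advice and loss.** Let $\mathcal Y_t=\{y_0,\dots,y_{t-1}\}$. In round $t$ the learner chooses a tentative label $c\in\mathcal Y_t$ and a *doubt bit* $a\in\{0,1\}$. The *advice* $h_S(c)\in\mathcal Y_t$ of expert $S$ is the label of its first entry that $x_t$ satisfies, or $c$ if there is none. If the label turns out to be $y$, advice $h$ incurs
$$\mathrm{loss}(h,c,a,y)=\mathbf 1\big[\,h\ne y\ \text{ and }\ (a=1\text{ or }h=c)\,\big].$$
Let $\bar L_t(c,a,y)$ be the average of $\mathrm{loss}(h_S(c),c,a,y)$ under the normalized weights at the start of round $t$.

Call a round *marked* if $a=1$ or $y\ne c$. In an unmarked round no expert incurs a loss. This is what keeps the length of the stream out of the bound.

> **Round $t$.**
> 1. Find a distribution $\mu$ on $\mathcal Y_t\times\{0,1\}$ such that, for every $y\in\mathcal Y$,
> $$\mathbb E_{(c,a)\sim\mu}\big[(1-2\lambda)\mathbf 1[y\ne c]+\lambda a\big]\le\mathbb E_{(c,a)\sim\mu}\big[\bar L_t(c,a,y)\big].\tag{1}$$
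> Draw $(c_t,a_t)$ from $\mu$.
> 2. If $a_t=1$ and $Q\neq\emptyset$, then with probability $\eta$ *explore*: draw $s_t$ uniformly from $Q$.
> 3. If not exploring, draw $s_t$ uniformly from $Q^{c_t}$. If that set is empty, take any earlier round with label $c_t$.
> 4. Predict $y_{s_t}$ with witness $s_t$, and observe $y_t$.
> 5. Multiply the weight of each expert $S$ by $1-\eta\,\mathrm{loss}(h_S(c_t),c_t,a_t,y_t)$.
> 6. If the prediction was wrong, create a literal item.
> 7. If the round is marked, then with probability $p$ add it to $Q$ and create a rule item.

*Figure 2: Learning with exceptions. The pool is initially empty.*

### 4.2 Mistake bounds

**Theorem 5.** *Under the assumptions of Section 2, the expected number of mistakes made by the algorithm of Figure 2 is at most*
$$(1+\varepsilon)k+\frac{2m}{p}+\frac{4m^2\ln(1/\eta)}{\eta}\;=\;(1+\varepsilon)k+O\!\left(\frac{m^2\log m}{\varepsilon^2}\right).$$

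We first check that the algorithm is well defined. We then compare it with one expert, and show that the random witnesses give this expert the features it needs.

**Lemma 6.** *A distribution satisfying (1) always exists.*

PROOF: By the minimax theorem for finite games, it suffices to find, for each distribution $\pi$ on $\mathcal Y$, a $\mu$ that satisfies (1) on average over $y\sim\pi$.

Let $c$ maximize $\pi(c)$ over $\mathcal Y_t$, and put $\beta=1-\pi(c)$. Let $\mu$ choose this $c$, and choose $a=1$ with probability $\theta=\min(1,2\beta)$. The left side of (1) averages to $(1-2\lambda)\beta+\lambda\theta\le\beta$.

It remains to show that every advice $h\in\mathcal Y_t$ has expected loss at least $\beta$. If $h=c$, the expected loss is exactly $\beta$. Otherwise it is $\theta(1-\pi(h))$, and there are two cases.

- If $\beta\ge1/2$, then $\theta=1$ and $1-\pi(h)\ge1-\pi(c)=\beta$.
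- If $\beta<1/2$, then $\theta=2\beta$ and $1-\pi(h)\ge\pi(c)>1/2$. □

Fix a horizon $T$. Among rounds $1,\dots,T$, let $F$ count those with $y_t\ne c_t$, let $A$ count those with $a_t=1$, and let $N\le F+A$ count the marked rounds. Write $Q_t$ for the pool at the start of round $t$, and $Q$ for the final pool. By step 7,
$$\mathbb E|Q|=p\,\mathbb EN.\tag{2}$$

The *representative* of cluster $G_j$ is the first clean round $r$ with $G(x_r)=G_j$ that enters the pool. Cluster $G_j$ becomes *separated* from a representative $r$ at the first clean round $t$ with $G(x_t)=G_j$, $s_t=r$ and $y_t\ne y_r$.

The *reference expert* $S^*$ consists of the rule items of the representatives and the literal items of these separating rounds. Thus $|S^*|\le m+m(m-1)=m^2$. When we speak of $S^*$ in round $t$, we mean the part created before that round. This part is determined by the earlier rounds, including their clean or exceptional status.

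Every literal of $S^*$ comes from a clean round with a clean witness. This gives two invariants.

**(I-2)** The entry of a representative $r$ is satisfied by all of $G(x_r)$.

**(I-3)** Once $G_j$ is separated from $r$, no point of $G_j$ satisfies the entry of $r$.

Let $L^*$ be the total loss of the reference expert.

**Lemma 7.**
$$(1-2\lambda)\mathbb EF+\lambda\mathbb EA\le(1+\eta)\mathbb EL^*+4\eta\,\mathbb EN+\frac{2m^2\ln(1/\eta)}{\eta}.$$

PROOF: Put $\bar L=\sum_t\bar L_t(c_t,a_t,y_t)$. Splitting preserves the total weight, and step 5 multiplies it by $1-\eta\bar L_t(c_t,a_t,y_t)$. So the final total weight is at most $\exp(-\eta\bar L)$.

If $a_t=0$, the prediction is $c_t$. Hence every mistake occurs in a marked round, and at most $2N$ items are created. The final weight of $S^*$ is therefore at least
$$\eta^{2m^2}(1-\eta^2)^{2N}(1-\eta)^{L^*}.$$
Compare the two bounds, using $-\ln(1-z)\le z(1+z)\le2z$ for $0\le z\le1/2$. This gives
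$$\bar L\le(1+\eta)L^*+4\eta N+2m^2\ln(1/\eta)/\eta .$$

Finally, $y_t$ is fixed before $(c_t,a_t)$ is drawn. So (1) applies with $y=y_t$, and summing over rounds gives $(1-2\lambda)\mathbb EF+\lambda\mathbb EA\le\mathbb E\bar L$. □

Call a round *confused* if it is clean, its cluster already has a representative, and the reference expert nevertheless incurs a loss. Let $U$ be the number of confused rounds. The next lemma is the key step.

**Lemma 8.** $\mathbb EU\le\eta\,\mathbb EN$.

PROOF: Fix a cluster $G_j$, and consider the rounds after it acquires its representative $r_j$. Let $I_t$ be the set of representatives $r<r_j$ with $y_r\ne\ell(G_j)$ from which $G_j$ is not separated at the start of round $t$. All representatives older than $r_j$ already exist, so $I_t$ can only shrink. It has at most $m$ elements.

Suppose round $t$ is confused and $G(x_t)=G_j$. By (I-2), $x_t$ satisfies the entry of $r_j$, so the advice comes from an entry $r\le r_j$. The advice is wrong, so $r<r_j$ and $y_r\ne y_t$. By (I-3), $r\in I_t$.

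Whether round $t$ is confused is settled once $(c_t,a_t)$ is drawn, *before the witness is chosen*. This relies on the assumption of Section 2.3. If the witness then falls in $I_t$, the prediction is wrong and the witness leaves $I_t$. We treat the two values of the doubt bit in turn.

*Confused rounds on $G_j$ with $a_t=1$.* Let $Z_t=|Q_t|/|I_t|$ if $t$ is such a round and $s_t\in I_t$, and let $Z_t=0$ otherwise. In such a round, exploration selects each member of $I_t$ with probability $\eta/|Q_t|$. So the conditional expectation of $Z_t$ is at least $\eta$.

The rounds with $Z_t\ne0$ have distinct values of $|I_t|$, so $\sum_tZ_t\le H_m|Q|$ on every run. The expected number of these confused rounds is therefore at most $H_m\mathbb E|Q|/\eta$.

*Confused rounds on $G_j$ with $a_t=0$ and $c_t=c$.* Now a loss requires the advice to equal $c$, so $I_t\cap Q_t^c$ is nonempty. This set also only shrinks, and the witness is uniform on $Q_t^c$. Let $Z_t=|Q_t^c|/|I_t\cap Q_t^c|$ if $t$ is such a round and $s_t\in I_t$, and let $Z_t=0$ otherwise.

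In such a round $Z_t$ has conditional expectation $1$, and $\sum_tZ_t\le H_m|Q^c|$ on every run. Summing over $c$, the expected number of these rounds is at most $H_m\mathbb E|Q|$.

Summing over the clusters and using (2),
$$\mathbb EU\le mH_m(1+1/\eta)\,p\,\mathbb EN\le\eta\,\mathbb EN.\qquad\square$$

**Proof of Theorem 5:** A round in which the reference expert incurs a loss is of one of three kinds: an exception, a confused round, or a clean marked round whose cluster has no representative yet. Each round of the third kind creates a representative with probability $p$. There are at most $m$ representatives, so the expected number of such rounds is at most $m/p$. By Lemma 8,
$$\mathbb EL^*\le k+m/p+\eta\,\mathbb EN.$$

Substitute this into Lemma 7. The terms in $\mathbb EN$ total at most $6\eta\,\mathbb EN\le6\eta(\mathbb EF+\mathbb EA)$. Since $\lambda=7\eta$, we get
$$(1-20\eta)\,\mathbb EF+\eta\,\mathbb EA\le(1+\eta)(k+m/p)+2m^2\ln(1/\eta)/\eta.\tag{3}$$

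A mistake requires either $y_t\ne c_t$ or exploration. The expected number of mistakes is thus at most $\mathbb EF+\eta\,\mathbb EA$, which is at most the right side of (3) divided by $1-20\eta$. Now $1-20\eta\ge3/5$ and
$$\frac{1+\eta}{1-20\eta}\le1+35\eta\le1+\varepsilon\le2.$$
This gives the stated bound for every $T$. Monotone convergence extends it to infinite streams. □

Taking $\varepsilon=1$ gives $2k+O(m^2\log m)$ expected mistakes with no knowledge of $k$. If an upper bound $k\ge1$ is known, taking $\varepsilon=\min\{1,(m^2\log m/k)^{1/3}\}$ gives
$$k+O\big((m^2\log m)^{1/3}k^{2/3}+m^2\log m\big).$$

A single learner can have the guarantees of both Theorems 1 and 5. It runs Figure 1 until it has made more than $\binom m2$ mistakes, and then starts Figure 2, treating the current round as round $0$. This adds only $O(m^2)$ to the bound of Theorem 5.

With two labels, exploration can be dropped, and the dependence on $\varepsilon$ improves. The proof is in Appendix B.

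**Theorem 9.** *If $|\mathcal Y|=2$, a variant of the algorithm makes at most*
$$(1+\varepsilon)k+O\!\left(\frac{m^2\big(\log^2m+\log(1/\varepsilon)\big)}{\varepsilon}\right)$$
*mistakes in expectation. For known $k\ge1$, a suitable $\varepsilon$ gives $k+O(m\Lambda\sqrt k+m^2\Lambda^2)$, where $\Lambda=\log(m+k)$.*

Appendix B also shows that a term of order $\sqrt{mk}$ cannot be avoided.

## 5 Conclusions and further directions

A perfect teacher costs exactly one mistake for each pair of differently labeled clusters, in the worst case. An imperfect teacher costs about one more mistake per exception, after a nearly quadratic overhead.

Three questions remain. Can the factor $\log m$ in Theorem 5 be removed? It arises from the coupon collecting in Lemma 8. What is the optimal second-order term in $k$? With three or more labels its exponent lies between $1/2$ and $2/3$. Finally, the algorithm of Figure 2 keeps exponentially many experts. Can a constant cost per exception be achieved in polynomial time?

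## A Proof of Theorem 4

PROOF: Let $n$ be a large integer. The space $\mathcal X$ is the disjoint union of:

- sets $X_1,\dots,X_m$, each of $kn+1$ points;
- a *block* $B_{ij}$ of $n$ points for each $i<j$ with $\ell_i\ne\ell_j$.

There are $D$ blocks. Let $\Phi$ contain all Boolean functions on $\mathcal X$.

Choose the representation at random. Put $X_i$ in $G_i$, and assign each point of $B_{ij}$ to $G_i$ or $G_j$ by an independent fair coin.

For each block $B_{ij}$, let $\phi_{ij}$ be true exactly on $X_i$, on $B_{ij}\cap G_i$, and on all other blocks that have $i$ as one of their indices. This feature is true throughout $G_i$ and false throughout $G_j$. It depends only on the coins of $B_{ij}$. The teacher uses $\phi_{ij}$ or its negation for this pair. When an exception is involved, it returns the indicator of $x_t$.

The stream starts with a point $x_0\in X_1$ and has two phases.

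*First phase.* There are $n$ sweeps, each presenting one fresh point from every block. All rounds are clean.

Call a block *open* once the teacher has given the feature for its pair. Each mistake opens at most one block. Given the learner's randomness, the interaction can be simulated by exposing only the coins of points already labeled and of open blocks. Hence the label of a fresh point in an unopened block is conditionally uniform on two values, and the learner errs on it with probability at least $1/2$.

If a sweep begins with fewer than $D$ mistakes made, some block is unopened. Either a mistake occurs in the sweep before that block is reached, or the block is still unopened when its point arrives. So the sweep contains a mistake with conditional probability at least $1/2$. The probability that this phase has fewer than $D$ mistakes is therefore at most $\Pr[\mathrm{Bin}(n,1/2)<D]$.

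*Second phase.* Present the other $kn$ points of $X_1$ in $k$ batches of size $n$. In each batch, one position is chosen uniformly and independently to be an exception, and gets a label other than $\ell_1$.

Condition on the learner's randomness and on everything before a given batch. This determines the first position, if any, at which the learner would predict a label other than $\ell_1$ if all earlier labels in the batch were $\ell_1$. The batch is free of mistakes only if the exception is at exactly that position. This has probability at most $1/n$.

Altogether, there are fewer than $D+k$ mistakes with probability at most
$$\Pr[\mathrm{Bin}(n,1/2)<D]+k/n.$$
This is at most $\delta$ for large $n$, regardless of the learner. By averaging, some fixed choice of the coins and the exception positions gives the same guarantee. □

## B Binary classification with exceptions

### B.1 Algorithm

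Let $|\mathcal Y|=2$. Set $p=\eta/(4mH_m^2)$, and make three changes to the algorithm of Figure 2.

- Never explore.
- If $x_t$ satisfies any entry of $S$ with label $c$, set $h_S(c)=c$. Otherwise define the advice as before.
- Favor recent witnesses in step 3. If $|Q^c|=n\ge1$, give its $\rho$-th newest member the *value* $v=\rho+n/m$, and select that member with probability proportional to $1/v$.

The normalizing constant satisfies
$$\sum_{\rho=1}^n\frac1{\rho+n/m}\le\int_0^n\frac{dz}{z+n/m}=\ln(m+1)\le H_m.$$
So a member of value $v$ is selected with probability at least $1/(vH_m)$.

### B.2 Mistake bound

Lemmas 6 and 7 use only the fact that advice lies in $\mathcal Y_t$, so they still hold. We need a replacement for Lemma 8.

**Lemma 10.** *For this variant, $\mathbb EU\le\eta\,\mathbb EN$.*

PROOF: Fix $G_j$, and let $c$ be the label other than $\ell(G_j)$. At any time, let $I$ be the set of all representatives with label $c$ from which $G_j$ is not yet separated.

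In a confused round on $G_j$, the instance satisfies an entry with label $y_t$, by (I-2). The advice can then be wrong only if $c_t=c$ and the instance also satisfies an entry with label $c$. By (I-3), $I$ is nonempty. If the witness falls in $I$, it leaves $I$.

Since $I$ can now grow, we use a potential. Let $\nu(z)$ count the members $r\in I$ whose value $v_r$ exceeds $z$, and put
$$\Psi=\int_0^\infty H_{\nu(z)}\,dz.$$
This is initially zero and is never negative.

Removing $r$ from $I$ lowers $\Psi$ by $\int_0^{v_r}dz/\nu(z)$. Over $r\in I$, these amounts sum to $v_{\max}=\max_{r\in I}v_r$. In a confused round on $G_j$, each member of $I$ is selected with probability at least $1/(v_{\max}H_m)$. So the choice of witness lowers $\Psi$ by at least $1/H_m$ in conditional expectation.

The potential rises only when $Q^c$ gains a member, and it does so in two ways.

- Every existing value grows by $1+1/m\le2$, which raises $\Psi$ by at most $2H_m$.
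- If the new member is a representative, it joins $I$. This raises $\Psi$ by at most its value, which is at most $1+|Q|/m$. There are at most $\min(m,|Q|)$ representatives, so these rises total at most $2|Q|$.

The total rise is at most $4H_m|Q|$, and so is the total fall. The expected number of confused rounds on $G_j$ is therefore at most $4H_m^2\,\mathbb E|Q|$. Summing over $j$ and using (2) gives $\mathbb EU\le4mH_m^2p\,\mathbb EN=\eta\,\mathbb EN$. □

**Proof of Theorem 9:** Repeat the proof of Theorem 5 with Lemma 10 in place of Lemma 8. The term $2m/p$ is now $8m^2H_m^2/\eta$, which gives the first bound. For the second, take $\varepsilon=\min\{1,m\Lambda/\sqrt k\}$ and note that $\log^2m+\log(1/\varepsilon)=O(\Lambda^2)$. □

### B.3 A lower bound on the second-order term

The standard random-label argument (see [3]) carries over, because the teacher's features can be made uninformative.

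**Lemma 11.** *For every $m\ge2$ there are arbitrarily large $k$, and random environments with two labels and $k$ expected exceptions, in which every learner makes at least $k+\sqrt{(m-1)k/6}$ mistakes in expectation.*

PROOF: Take $m$ singleton clusters, one of which supplies $x_0$. Present each of the other points $n$ times, for a total of $T=(m-1)n$ rounds. Draw all the labels in advance as independent fair coins, and give each cluster its majority label, breaking ties arbitrarily. The rounds that disagree with their cluster's label are the exceptions.

The teacher always returns the indicator of $x_t$. This is valid feedback and reveals nothing about future labels, so the learner makes $T/2$ mistakes in expectation.

Let $W$ be a sum of $n$ independent random signs. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{n/3}$. The expected number of exceptions is $k=T/2-(m-1)\mathbb E|W|/2$, which tends to infinity with $n$. Since $T\ge2k$,
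$$\frac T2-k\ge\sqrt{\frac{(m-1)T}{12}}\ge\sqrt{\frac{(m-1)k}{6}}.\qquad\square$$
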